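# Moment Conditions and Statistical Query Limits for Sparse Quantile Regression Beyond Root-n Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

The oracle theory of Wang, Wu and Li (2012) for penalized quantile regression needs no error moments, but restricts the number of active covariates to $q=O(n^{c_1})$ with $c_1<1/2$. We show that $1/2$ is a computational threshold. We consider bounded, centered, uncorrelated covariates, bounded coefficients, $q\asymp n^{c_1}$, $p\ge q^3$, $\log p=n^{o(1)}$, and error densities bounded above and below near the target quantile. An exhaustive search attains the rate $\sqrt{q/n}$, up to factors $n^{o(1)}$, for every $c_1<1$ without moment conditions. For $c_1>1/2$, statistical query algorithms with polynomially many queries cannot do so. If the errors are independent of the covariates and have tail index $\alpha<2$, they lose the factor $\min\{(q^2/n)^{1/\alpha-1/2},\sqrt n\}$. If the errors are heterogeneous, no finite number of moments suffices: for tail index $\alpha>2$ they lose $\min\{(q^2/n)^{1/\alpha},(n/q)^{1/(2\alpha+1)}\}$. Both bounds hold up to arbitrarily small powers of $n$, and polynomial-time estimators match them to the same precision. The hard examples also defeat low-degree polynomial tests. We do not prove hardness for all polynomial-time algorithms.

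KEY WORDS: Heavy tails, Heterogeneity, Oracle estimator, Quantile regression, Statistical query lower bound

## 1 Introduction

Regression problems with many more covariates than observations often have heavy-tailed errors whose distribution changes with the covariates. Quantile regression (Koenker and Bassett, 1978) suits such data, because its theory involves the error distribution only near one quantile.

Wang, Wu and Li (2012) carried this advantage to ultra-high dimension. Without assuming any error moment, they proved that the oracle estimator is a local minimizer of the SCAD or MCP penalized check loss. Their design conditions require little more than bounded covariates and a well-conditioned active submatrix. Their condition (C4) restricts the model size to $q=O(n^{c_1})$ with $c_1<1/2$, and they left open how to find the oracle estimator.

Guarantees for computable estimators either have the same restriction or assume more about the design. For example, Belloni and Chernozhukov (2011) used a restricted nonlinearity condition, which for merely bounded covariates amounts to $q^2\log p=o(n)$; Fan, Xue and Zou (2014) reached the oracle estimator from a sufficiently accurate initial value; Tan, Wang and Zhou (2022) required light tails for all linear combinations of the covariates; and d'Orsi, Novikov and Steurer (2021) and d'Orsi et al. (2021) required those combinations to be spread over many observations. Chen and d'Orsi (2022) showed that, for general designs, recovery can be impossible without such a condition. With normal errors, on the other hand, bounded uncorrelated covariates allow nearly linear sparsity, because they have the restricted isometry property (Rudelson and Vershynin, 2008).

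In this paper, we ask whether the freedom from moment conditions extends beyond (C4) for bounded uncorrelated covariates. Statistically it does. For statistical query algorithms it does not, and we determine the loss. Table 1 gives the results as the exponent $\gamma$ in the error $n^\gamma\sqrt{q/n}$.

**Table 1:** Critical exponents for $1/2<c_1<1$ under conditions (D1)–(D3) of Section 2. In the last column, every larger exponent is attained in polynomial time. No smaller positive exponent is attained with polynomially many statistical queries.

| Errors | Exhaustive search | Restricted computation |
|---|---|---|
| Independent, tail index $\alpha\ge2$ | 0 | 0 |
| Independent, $0<\alpha<2$ | 0 | $\min\{(2c_1-1)(1/\alpha-1/2),\,1/2\}$ |
| Heterogeneous, $\alpha>2$ | 0 | $\min\{(2c_1-1)/\alpha,\,(1-c_1)/(2\alpha+1)\}$ |

Gaps between the sample sizes $q$ and $q^2$ are known for adversarially contaminated data (Diakonikolas, Kane and Stewart, 2017; Brennan and Bresler, 2020) and for ill-conditioned Gaussian designs (Kelner et al., 2024; Buhai, Ding and Tiegel, 2024). Diakonikolas et al. (2025) found a different gap for independent errors when the fraction of clean responses is small. In our examples the model is correctly specified, the covariance is the identity, and a constant fraction of the errors is small. To our knowledge, no computational gap has been shown under these conditions.

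The main difficulty in the lower bounds is to hide the signal while keeping the covariance equal to the identity. We combine the negative spike of the Gaussian examples above with a few rows resembling the planted biclique of Feldman et al. (2017), so that their effects on the covariance cancel. Heterogeneity then lets us cancel most of the remaining first-order information without moving the conditional quantile. The matching upper bounds require estimators that use large residuals, which the check loss largely ignores.

Section 2 gives the model, a sufficient condition for hardness and the main theorems. Section 3 presents the examples and the algorithms, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Sparse Quantile Regression under Computational Constraints

### 2.1 The Model and the Computational Framework

Fix $0<\tau<1$. We observe independent copies $(x_i,Y_i)$, $i=1,\dots,n$, of
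$$Y=x^T\beta_0+\epsilon,\qquad P(\epsilon\le0\mid x)=\tau, \tag{1}$$
where $x\in\mathbb R^p$ and the intercept is zero. Let $X$ be the design matrix and $A$ the support of $\beta_0$. Write $\rho_\tau(v)=v\{\tau-I(v<0)\}$ and $\ell(\beta)=n^{-1}\sum_i\rho_\tau(Y_i-x_i^T\beta)$. The oracle estimator minimizes $\ell$ over vectors supported on $A$. The norm $\|\cdot\|$ is Euclidean.

We impose the following conditions, in which $M\ge1$ is a constant.

**(D1)** (Design) $Ex=0$, $Exx^T=I_p$ and $\|x\|_\infty\le M$.

**(D2)** (Random error) The conditional density of $\epsilon$ given $x$ lies in $[1/M,M]$ on $[-1,1]$.

**(D3)** (Dimensions) $|A|\le q$ and $\|\beta_0\|_\infty\le1$, where $q\asymp n^{c_1}$ and $0<c_1<1$. Also $p\ge q^3$ and $\log p=n^{o(1)}$.

With probability tending to one, the design satisfies condition (C1) of Wang, Wu and Li and the eigenvalue and row-norm bounds of their (C2); see Lemma 4.1. Condition (D2) corresponds to their (C3).

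For $\alpha>0$, let $\mathcal H_\alpha$ be the class of models that also satisfy
$$P(|\epsilon|>u\mid x)\le Mu^{-\alpha}\quad\text{for all }u>0 .$$
Let $\mathcal I_\alpha$ be the subclass in which $\epsilon$ is independent of $x$. An estimator *attains the exponent* $\gamma$ on a class if
$$P\big(\|\hat\beta-\beta_0\|\le n^\gamma\sqrt{q/n}\big)\to1$$
uniformly over the class. Estimators may depend on $q$, $\tau$, $\alpha$ and $\gamma$.

We use the statistical query model of Feldman et al. (2017), with sample size parameter $n$. An algorithm adaptively chooses functions $\phi(x,Y)\in[0,1]$. For each one it receives a number within
$$\max\big\{1/n,\sqrt{\mu(1-\mu)/n}\big\}$$
of $\mu=E\phi$, which is the accuracy of a sample proportion. Any such answer is called admissible, and the algorithm must succeed for all admissible answers. Randomization and unlimited computation between queries are allowed.

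### 2.2 Hidden Sums and a Sufficient Condition for Hardness

For the lower bounds we may take $q$ even. Let $(T,Y)$ be a random pair such that
$$T\in\{-q,-q+2,\dots,q\},\qquad ET=0,\qquad ET^2=q,\qquad P(Y\le\theta T\mid T)=\tau, \tag{2}$$
where $\theta>0$. For $S\subset\{1,\dots,p\}$ with $|S|=q$, define the law $P_S$ of $(x,Y)$ as follows. Given $(T,Y)$, the vector $x$ is uniform on
$$\Big\{x\in\{-1,1\}^p:\sum_{j\in S}x_j=T\Big\}.$$
Model (1) then holds with $\beta_0=\theta1_S$. The coordinates in $S$ are exchangeable, so the two moment equations in (2) give (D1).

Let $P_*$ be the law under which $Y$ has the same marginal distribution and $x$ is uniform on $\{-1,1\}^p$, independently of $Y$. We call the family $\{P_S\}$ *hard* if the following statements hold for some $c>0$ when $S$ is drawn uniformly.

**(H1)** For every algorithm making at most $p^{c\log n}$ queries, there are admissible answers under which $\|\hat\beta-\theta1_S\|\ge\theta\sqrt q/2$ with probability tending to one.

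**(H2)** Let $f$ be a polynomial in the entries of $X$ of degree at most $c\log p\log n/\log\log n$, whose coefficients are square-integrable functions of $Y_1,\dots,Y_n$. Then, uniformly in $f$,
$$|Ef-E_*f|=o(1)\sqrt{\mathrm{Var}_*f}.$$

Here $E$ averages over $S$ and a sample from $P_S$. Property (H2) is the low-degree criterion surveyed by Kunisky, Wein and Bandeira (2019). It says that such statistics cannot separate the model from one in which no covariate matters.

**Lemma 2.1** *Assume (2), $q\asymp n^{c_1}$ and $p\ge q^3$, and put $Z=T/\sqrt q$. If*
$$\frac{E\{E(Z\mid Y)^2\}}{q}+\frac{E\{E(Z^2\mid Y)^2\}}{q^2}\le n^{-1-\delta} \tag{3}$$
*for some $\delta>0$ and all large $n$, then $\{P_S\}$ is hard.*

Conditional moments given the response play a similar role for Gaussian covariates in Diakonikolas, Kong and Stewart (2019) and Damian et al. (2024). In the present setting the first two control all the others.

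### 2.3 Asymptotic Properties

We begin with what is possible when computation is free. Let $\mathcal J_k$ be the family of nonempty sets $\{i:x_i^Tv>1\}$ with $\|v\|_0\le k$, and define
$$D(\beta)=\max_{1\le k\le2q}\ \max_{J\in\mathcal J_k}\frac{1}{\sqrt{k|J|}}\Big|\sum_{i\in J}\{I(Y_i\le x_i^T\beta)-\tau\}\Big| .$$
This is a multiscale variant of regression depth (Rousseeuw and Hubert, 1999; Gao, 2020).

**Theorem 2.2** *Assume (D1)–(D3). Let $\hat\beta$ minimize $D$ over any set of $q$-sparse vectors that contains $\beta_0$. With probability tending to one,*
$$\|\hat\beta-\beta_0\|^2\le C\,\|\hat\beta-\beta_0\|_0\,\frac{\log p\,\log n}{n}.$$
*In particular, $\hat\beta$ attains every positive exponent without a tail condition.*

Up to logarithms, this is the minimax rate for normal errors (Raskutti, Wainwright and Yu, 2011).

For $1/2<c_1<1$, define
$$\gamma_I=(2c_1-1)\Big(\frac1\alpha-\frac12\Big)_+,\qquad \gamma_H=\min\Big\{\frac{2c_1-1}{\alpha},\ \frac{1-c_1}{2\alpha+1}\Big\}.$$
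The next theorem is our main result.

**Theorem 2.3** *Let $p$ and $q$ satisfy (D3) with $1/2<c_1<1$. Let $\alpha>0$, and let $M$ be large enough in terms of $\alpha$ and $\tau$. Fix $0<\gamma\le1/2$ and put $\theta=n^{\gamma-1/2}$.*

*(i) If $\gamma<\gamma_I$, then $\mathcal I_\alpha$ contains a hard family with coefficients $\theta1_S$ and shifted Student $t_\alpha$ errors.*

*(ii) If $\gamma<\gamma_H$, then $\mathcal H_\alpha$ contains a hard family with coefficients $\theta1_S$, in which each conditional error law is a mixture of at most two normal laws.*

*In both cases, every algorithm making at most $p^{c\log n}$ statistical queries can be forced to have error at least $\frac12n^\gamma\sqrt{q/n}$ with probability tending to one.*

The upper restriction on $p$ is not used in Theorem 2.3. The next theorem shows that polynomial-time estimators match its exponents.

**Theorem 2.4** *Assume (D1)–(D3). Polynomial-time estimators attain the following exponents.*

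*(i) If $c_1<1/2$: every $\gamma>0$, without a tail condition.*

*(ii) If $c_1>1/2$ and $\alpha>0$: every $\gamma>\gamma_I$ on $\mathcal I_\alpha$. Moreover, with probability tending to one, the estimator is supported in $A$ and satisfies $\|\hat\beta-\beta_0\|_\infty\le n^{\gamma-1/2}$.*

*(iii) If $c_1>1/2$ and $\alpha>2$: every $\gamma>\gamma_H$ on $\mathcal H_\alpha$.*

Part (i) is essentially due to Belloni and Chernozhukov (2011) and is included for comparison.

Finding the oracle estimator amounts to finding $A$. We state the consequences in the parametrization of condition (C5) of Wang, Wu and Li.

**Corollary 2.5** *Assume (D1)–(D3) and $\min_{j\in A}|\beta_{0j}|\ge n^{-(1-c_2)/2}$, where $0<c_2\le1$ is known.*

*(i) If $c_2>c_1$, exhaustive search recovers $A$ with probability tending to one. If also $c_1<1/2$, so does a polynomial-time algorithm.*

*(ii) Let $c_1>1/2$ and $0<\alpha<2$, with $M$ as in Theorem 2.3. On $\mathcal I_\alpha$, a polynomial-time algorithm recovers $A$ with probability tending to one if*
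$$\alpha c_2>(2-\alpha)(2c_1-1).$$
*If the reverse strict inequality holds, no algorithm with polynomially many statistical queries does so.*

REMARK. Take any $c_1\in(1/2,1)$ and $\alpha<2-1/c_1$. Statistical query algorithms then fail to find the oracle model even when every active coefficient equals one, although exhaustive search finds it. In this sense the exponent $1/2$ in (C4) cannot be raised. Every hard family in Theorem 2.3 is statistically easy: Theorem 2.2, applied to the set $\{\theta1_S:|S|=q\}$, gives exact recovery.

Heterogeneity changes the number of moments needed. When $c_1>1/2$, a finite variance removes the gap for independent errors, whereas $\gamma_H>0$ for every finite $\alpha$. For $\alpha>2$ and $c_1\ge3/5$, the critical rate for heterogeneous errors is $(q/n)^{(2\alpha-1)/(4\alpha+2)}$.

## 3 Examples and Algorithms

### 3.1 Two Hard Families

**Example 1 (independent errors).** Let $\pi=3/(q+2)$. With probability $1-\pi$, set $T=0$. With probability $\pi$, draw $T$ uniformly from $\{-q,-q+2,\dots,q\}$. The uniform law has second moment $q(q+2)/3$, so $ET^2=q$. Put $Y=\theta T+\epsilon$, where $\epsilon$ is an independent $t_\alpha$ variable minus its $\tau$th quantile.

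Only about $n/q$ responses carry any signal. They lie among about $n(q\theta)^{-\alpha}$ responses that are equally large by chance.

On this design with $c_1>1/2$, the local linear approximation algorithm used by Wang, Wu and Li never leaves its starting value. Indeed, $|E[x_j\{\tau-I(Y<0)\}]|\le\pi=o(n^{-1/2})$ for every $j$. By Hoeffding's inequality, $\|\nabla\ell(0)\|_\infty<3\sqrt{\log p/n}$ with probability tending to one. For every penalty level at least $3\sqrt{\log p/n}$, the first step therefore returns zero, and so does every later step.

**Example 2 (heterogeneous errors).** Given $0<\gamma<\gamma_H$, choose $0<\delta<c_1-1/2$ so small that
$$(2\alpha+1)(\gamma+\delta)<1-c_1,\qquad \alpha(\gamma+\delta)+2\delta<2c_1-1. \tag{4}$$
Put $t=\theta\sqrt q$, and choose
$$\zeta\sim n^\delta\sqrt{n/q},\qquad L=t\zeta\sim n^{\gamma+\delta},\qquad \eta\sim L^\alpha/\zeta,$$
so that $\sqrt q\,\zeta$ and $\sqrt q\,\eta$ are even integers. This is possible because both tend to infinity. By the choice of $\delta$, we have $\eta\to0$ and $\zeta=o(\sqrt q)$. Define
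$$\pi=\frac{1-\eta^2}{\zeta^2-\eta^2}\sim\zeta^{-2},\qquad \mu=\frac{\pi\zeta}{(1-\pi)\eta}\sim L^{-\alpha}.$$
Let $Z=T/\sqrt q$ equal $\pm\zeta$ with probability $\pi/2$ each, and $\pm\eta$ with probability $(1-\pi)/2$ each. Then $EZ=0$ and $EZ^2=1$.

Let $f_0$ be the normal density with variance one and $\tau$th quantile zero. The conditional density of $Y$ is
$$\begin{cases} f_0(y\mp L), & Z=\pm\zeta,\\ (1-\mu)f_0(y-m_\pm)+\mu f_0(y\pm L), & Z=\pm\eta,\end{cases}$$
where $m_\pm$ is chosen to make the conditional $\tau$th quantile equal to $\pm t\eta$.

A response near $L$ thus comes either from a rare row with $Z=\zeta$ or from an outlier in a common row with $Z=-\eta$. Their contributions to $E(Z\mid Y)$ cancel exactly.

### 3.2 Estimators that Match the Bounds

Let $\lambda=(\log n)^2\sqrt{\log p/n}$. Each procedure below uses polynomially many arithmetic operations and linear, convex quadratic or semidefinite programs.

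**Procedure A (no tail condition).** Minimize $\ell(\beta)+\lambda\|\beta\|_1$ over $\|\beta\|_1\le q$.

**Procedure B (independent errors).** Start from $\beta=0$ and $b=1$. While $b>n^{\gamma-1/2}$, take a fresh batch of $m=\lfloor n/\log_2n\rfloor$ observations, put $L=qb\log n$, and compute
$$z=\beta+\frac1m\sum_ix_i\,L\sin\{(Y_i-x_i^T\beta)/L\}.$$
Replace each $\beta_j$ by $z_jI(|z_j|>b/4)$, and replace $b$ by $b/2$. As in adaptive Huber regression (Sun, Zhou and Fan, 2020), the score is bounded at a diverging level.

**Procedure C (heterogeneous errors, larger $q$).** With $L=(n/q)^{1/(2\alpha+1)}$, minimize over $\|\beta\|_1\le q$ the function
$$\ell(\beta)+\lambda\|\beta\|_1+\frac1{nL}\sum_i\big(|Y_i-x_i^T\beta|-L\big)_+^2 .$$

**Procedure D (heterogeneous errors, smaller $q$).** Put $L=(q\lambda)^{2/\alpha}$, $\kappa=(\log n)^{-1/2}$ and
$$\mathcal W=\Big\{W\succeq0:\ \mathrm{tr}\,W\le1,\ \sum_{j,k}|W_{jk}|\le2q\Big\}.$$
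Start from $\beta=0$ and $t=\sqrt q$. While $t\ge L\lambda\sqrt q\log n$, perform the following steps.

1. Set $r_i=Y_i-x_i^T\beta$ and $w_i=w_i^0=I(|r_i|>2L)$.
2. Find $W\in\mathcal W$ that maximizes $n^{-1}\sum_iw_ix_i^TWx_i$ to within $\kappa$. If the value found is at most $\kappa$, go to Step 3. Otherwise, for the indices with $w_i>0$, put $s_i=x_i^TWx_i/r_i^2$, replace $w_i$ by $w_i(1-s_i/\max_js_j)$, and repeat Step 2.
3. Put $\omega_i=w_i^0-w_i$ and $\tilde Y_i=x_i^T\beta+\omega_ir_i$. Let $\beta^+$ minimize
$$\ell(b)+\frac{\kappa}{nL}\|\tilde Y-Xb\|^2\quad\text{over }\|b-\beta\|_1\le\sqrt{2q}\,t.$$
4. Replace $\beta$ by a best $q$-sparse approximation to $\beta^+$, and replace $t$ by $t/2$.

Each repetition of Step 2 sets a weight to zero, so there are at most $n$ repetitions. This step adapts the filter of Diakonikolas et al. (2019), with the sparse relaxation used by Balakrishnan et al. (2017). Its role here is reversed: the rows it removes are mostly informative, and Step 3 fits their residuals.

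## 4 Discussions

For bounded uncorrelated covariates, root-$n$ sparsity separates two regimes. Below it, an efficient estimator needs only a condition on the error density near the target quantile. Above it, that condition still suffices statistically, but the accuracy of statistical query algorithms depends on the tails and on heterogeneity.

The lower bounds are unconditional for statistical queries and low-degree polynomials. They are evidence, and not a proof, of hardness for all polynomial-time algorithms. A reduction from a standard average-case problem would be of interest. The bounds concern finding the oracle estimator, and do not exclude its being a local minimizer when $c_1>1/2$.

The upper bounds are for algorithms that see the sample. We have not treated the boundary values of the exponents, or determined the exact exponent on $\mathcal H_\alpha$ for $\alpha\le2$.

## Appendix: Technical Proofs

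The letters $c$ and $C$ denote positive constants that are free of $n$ and may change between occurrences. We always take $n$ large. "With high probability" means with probability tending to one, uniformly over the model class.

**Proof of Lemma 2.1.** *Step 1: correlations.* For $J\subset S$ with $|J|=k$, write $x^J=\prod_{j\in J}x_j$ and $K_k(T)=E(x^J\mid T)$. Expanding $Tx^J$ gives
$$TK_k=kK_{k-1}+(q-k)K_{k+1},\qquad K_1=\frac Tq,\qquad K_2=\frac{T^2-q}{q(q-1)}.$$
Put $V=(Z^2+1)/q$. Then $|K_2|\le2V$ and $|K_3|\le2|K_2|+4/q\le8V$. For $3\le k\le q/2$, the recurrence gives $|K_{k+1}|\le2|K_k|+|K_{k-1}|$. Hence $|K_k|\le3^kV$ for $2\le k\le q/2$. The same bound holds for $k>q/2$, because then $|K_k|\le1\le3^k/q$.

Let $b_k(Y)=E\{K_k(T)\mid Y\}$ and $a_k=Eb_k(Y)^2$. Since $E\{E(Z^2\mid Y)^2\}\ge1$, condition (3) implies
$$a_k\le4\cdot9^kn^{-1-\delta},\qquad1\le k\le q. \tag{5}$$
The likelihood ratio $R_S=dP_S/dP_*$ has the Fourier expansion $R_S(x,y)=\sum_{J\subset S}b_{|J|}(y)x^J$. If $|S\cap S'|=l$, it follows that
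$$E_*\{(R_S-1)(R_{S'}-1)\}=\sum_{k=1}^l\binom lka_k\le4\cdot10^ln^{-1-\delta}. \tag{6}$$
For fixed $S$ and uniform $S'$,
$$P(|S\cap S'|\ge l)\le\binom ql(q/p)^l\le p^{-l/3}. \tag{7}$$
Set $l_0=\lfloor(\delta/2)\log_{10}n\rfloor$.

*Step 2: property (H1).* We use the average correlation argument of Feldman et al. (2017). Fix a query $\phi$, and let $\mu_S$ and $\mu_*$ be its means under $P_S$ and $P_*$. Put $v_S=\mu_S(1-\mu_S)$, $v_*=\mu_*(1-\mu_*)$ and $\Delta=|\mu_S-\mu_*|$. Since $v_*\le v_S+\Delta$, the inequality $\Delta^2\le v_*/(2n)$ implies $\Delta^2\le\max(v_S,\Delta)/n$. In that case $\mu_*$ is an admissible answer under $P_S$.

Let $\mathcal S$ be the collection of sets $S$ with $\mu_S-\mu_*>\sqrt{v_*/(2n)}$, and suppose that it has uniform probability $\nu>0$. Average the identity $\mu_S-\mu_*=E_*\{(\phi-\mu_*)(R_S-1)\}$ over $\mathcal S$. Since $\mathrm{Var}_*\phi\le v_*$, the Cauchy–Schwarz inequality, (6) and (7) give
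$$\frac1{2n}\le4n^{-1-\delta}\Big\{10^{l_0}+\nu^{-1}\sum_{l>l_0}(10p^{-1/3})^l\Big\}\le4n^{-1-\delta}\big(n^{\delta/2}+\nu^{-1}p^{-l_0/4}\big).$$
Thus $\nu\le p^{-l_0/4}$. Deviations of the other sign are treated in the same way. So $\mu_*$ is admissible for all but a fraction $2p^{-l_0/4}$ of the sets $S$.

Fix the internal randomness of an algorithm making at most $p^{l_0/8}$ queries, and answer each query by its mean under $P_*$. The resulting queries and output do not depend on $S$. All these answers are admissible except for a fraction $2p^{-l_0/8}$ of the sets $S$. If the output is within $\theta\sqrt q/2$ of both $\theta1_S$ and $\theta1_{S'}$, then $S$ and $S'$ intersect. By (7), the output is this close for at most a fraction $p^{-1/3}$ of the sets. This proves (H1), for the rule that returns $\mu_*$ when it is admissible and $\mu_S$ otherwise.

*Step 3: property (H2).* Project the $n$-sample likelihood ratio, averaged over $S$, onto the polynomials of degree at most $d$ described in (H2). By orthogonality, the squared norm $N_d$ of the projection equals $E\,G_d(|S\cap S'|)$, where $S$ and $S'$ are independent and $G_d(l)$ is the sum of the coefficients of $z^0,\dots,z^d$ in
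$$\Big\{1+\sum_{k=1}^l\binom lka_kz^k\Big\}^n .$$
All coefficients are nonnegative. For $l\le l_0$, evaluation at $z=1$ gives $G_d(l)\le\exp(4n^{-\delta/2})$. For $l>l_0$, evaluation at $z=1/l$ and (5) give $G_d(l)\le l^d\exp(4e^9n^{-\delta})\le2l^d$.

If $d\le l_0\log p/(6\log l_0)$, then $l^d\le p^{l/6}$ for all $l>l_0$. By (7),
$$N_d\le\exp(4n^{-\delta/2})+2\sum_{l>l_0}p^{-l/6}=1+o(1).$$
Finally, $|Ef-E_*f|^2\le(N_d-1)\mathrm{Var}_*f$ by the Cauchy–Schwarz inequality. □

Write $\|u\|_n^2=n^{-1}\|Xu\|^2$. The upper bounds rely on the next lemma.

**Lemma 4.1** *Assume (D1) and (D3), and let $s=\lceil q\log n\rceil$. With high probability,*
$$\tfrac12\|u\|^2\le\|u\|_n^2\le\tfrac32\|u\|^2\quad\text{whenever }\|u\|_0\le s, \tag{8}$$
$$\|u\|\le2\|u\|_n+3\|u\|_1/\sqrt s\quad\text{for all }u. \tag{9}$$

**Proof.** For independent and identically distributed rows with $Exx^T=I_p$ and $\|x\|_\infty\le M$, inequality (8) holds with probability at least $1-p^{-\log^3p}$ if $n\ge CM^2s\log^4p$ (Foucart and Rauhut, 2013, Theorem 12.31). This condition follows from (D3).

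For (9), split $u$ into blocks $u^{(1)},u^{(2)},\dots$ of $s$ coordinates each, in decreasing order of magnitude. Then $\sum_{j\ge2}\|u^{(j)}\|\le\|u\|_1/\sqrt s$. Apply (8) to each block and use the triangle inequality. □

**Proof of Theorem 2.2.** Condition on a design satisfying (8), and let $F_i$ be the conditional distribution function of $\epsilon_i$. Sauer's lemma gives $|\mathcal J_k|\le\{p(n+1)\}^k\le p^{Ck}$. By Hoeffding's inequality, with high probability
$$\Big|\sum_{i\in J}\{I(\epsilon_i\le y)-F_i(y)\}\Big|\le C\sqrt{k|J|\log p} \tag{10}$$
for all $k\le2q$, all $J\in\mathcal J_k$ and all $y\in\{0\}\cup\{\pm2^{-j}:0\le j\le\log_2n\}$. Taking $y=0$ gives $D(\hat\beta)\le D(\beta_0)\le C\sqrt{\log p}$.

Put $u=\hat\beta-\beta_0$, $s=\|u\|_0\le2q$, $t=\|u\|$ and $v_i=x_i^Tu$. We may assume $t\ge n^{-1/2}$. We have $\sum_iv_i^2\ge nt^2/2$ and $|v_i|\le M\sqrt s\,t$. The entries with $|v_i|\le t/2$ contribute at most $nt^2/4$ to the sum, and the others fall into $O(\log n)$ dyadic ranges. Hence there are a sign $\sigma$ and an integer power of two $y\in[t/16,M\sqrt s\,t]$ such that
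$$\#\{i:\sigma v_i>4y\}\ge\frac{cnt^2}{y^2\log n}. \tag{11}$$

We now use Maurey's approximation, as in Rudelson and Vershynin (2008). Average independent copies of the random vector that equals $\|u\|_1\mathrm{sgn}(u_j)$ times the $j$th unit vector with probability $|u_j|/\|u\|_1$. By Hoeffding's inequality, $Cst^2\log n/y^2$ copies suffice to approximate all $n$ values $v_i$ within $y$, with positive probability. Using $u$ itself when it is sparser, we obtain $\tilde u$ with
$$\|X(u-\tilde u)\|_\infty\le y,\qquad k:=\|\tilde u\|_0\le\min\{s,\ Cst^2\log n/y^2\}.$$

The set $J=\{i:\sigma x_i^T\tilde u>2y\}$ belongs to $\mathcal J_k$ and contains the set in (11). Also $\sigma v_i>y$ on $J$. With $y'=\min(y,1)$, monotonicity, (10) and (D2) give
$$\sigma\sum_{i\in J}\{I(\epsilon_i\le v_i)-\tau\}\ge|J|y'/M-C\sqrt{k|J|\log p}.$$
The bound on $D(\hat\beta)$ therefore implies $|J|y'^2\le Ck\log p$.

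If $y>1$, this inequality and (11) yield $n\le Cs\log p\log^2n$, which contradicts (D3). So $y\le1$, and they yield $nt^2\le Cs\log p\log n$. □

**Proof of Theorem 2.3.** We check the model conditions and (3). Let $\mathcal E$ denote the rare event of probability $\pi$ in either example.

(i) In Example 1 the error density satisfies $f(y)\asymp(1+|y|)^{-1-\alpha}$, so the family lies in $\mathcal I_\alpha$. Note that $\theta\le1$ and $B:=q\theta\ge1$. Given $\mathcal E$, the density of $Y$ is
$$g(y)=\frac1{q+1}\sum_{|j|\le q/2}f(y-2\theta j).$$
Comparison with an integral shows that $g\le C/B$ everywhere. For $|y|\ge2B$ we also have $g(y)\le Cf(y)$. Hence $g\le CB^\alpha f$.

The marginal density of $Y$ is at least $f/2$, so $P(\mathcal E\mid Y)\le C\pi B^\alpha$ and $E\{P(\mathcal E\mid Y)^2\}\le C\pi^2B^\alpha$. Since $|Z|\le\sqrt q\,I(\mathcal E)$, the left side of (3) is at most
$$CB^\alpha/q^2\asymp n^{-1-\alpha(\gamma_I-\gamma)}.$$
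Thus (3) holds for any $\delta<\alpha(\gamma_I-\gamma)$.

(ii) In Example 2, the first inequality in (4) gives $L^{2\alpha+1}\le\zeta^2$, so $t\eta\sim L^{\alpha+1}/\zeta^2=O(\mu)$. Let $F_0$ be the distribution function of $f_0$. The definition of $m_\pm$ gives $F_0(\pm t\eta-m_\pm)=\tau+O(\mu)$, and hence $m_\pm=O(\mu)$. Condition (D2) follows. Moreover $E(|\epsilon|^\alpha\mid x)\le C(1+\mu L^\alpha)\le C$, so the family lies in $\mathcal H_\alpha$.

Write $f_\pm(y)=f_0(y-m_\pm)$, and let $g$ be the marginal density of $Y$. Because $(1-\pi)\eta\mu=\pi\zeta$, the components located at $\pm L$ cancel, leaving
$$E(Z\mid Y=y)\,g(y)=\tfrac12(1-\pi)(1-\mu)\,\eta\,\{f_+(y)-f_-(y)\}.$$
Also $g\ge\frac12(1-\pi)(1-\mu)f_-$. Therefore
$$E\{E(Z\mid Y)^2\}\le\eta^2\int\frac{(f_+-f_-)^2}{f_-}=\eta^2\big\{e^{(m_+-m_-)^2}-1\big\}\le C\eta^2\mu^2\le C\zeta^{-2}.$$

Comparing the weights of the components at $\pm L$ gives $P(\mathcal E\mid Y)\le\pi/\{(1-\pi)\mu\}$. Hence $E(Z^2\mid Y)\le C/\mu$. Since $EZ^2=1$, it follows that $E\{E(Z^2\mid Y)^2\}\le CL^\alpha$. By (4), the left side of (3) is at most
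$$\frac{C}{q\zeta^2}+\frac{CL^\alpha}{q^2}\le Cn^{-1-2\delta}.$$
Lemma 2.1 completes the proof. □

The proof of Theorem 2.4 uses one further lemma. Put $h(v)=\min(v^2,|v|)$ and $\bar h(u)=n^{-1}\sum_ih(x_i^Tu)$. For $0\le b\le c$,
$$b|v|\le c\,h(v)+b^2/c. \tag{12}$$
We also use a standard maximal inequality. If $(\xi_i,U_i)$ are independent and identically distributed, and $U_i$ has at most $p^2$ coordinates, each bounded by a constant, then
$$E\Big\|\frac1n\sum_i(\xi_iU_i-E\xi_iU_i)\Big\|_\infty\le C\sqrt{E\xi_1^2\,\log p/n}. \tag{13}$$
This follows from symmetrization, the conditional sub-Gaussian maximal inequality and Jensen's inequality.

**Lemma 4.2** *Assume (D1)–(D3). With high probability, for all $\|u\|_1\le3q$,*
$$\ell(\beta_0+u)-\ell(\beta_0)\ge\frac{\bar h(u)}{2M}-\frac\lambda2\Big(\|u\|_1+\frac1n\Big).$$

**Proof.** By (D2),
$$E\{\rho_\tau(\epsilon_i-v)-\rho_\tau(\epsilon_i)\mid X\}=\int_0^v\{F_i(y)-\tau\}\,dy\ge\frac{h(v)}{2M}.$$
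The check function is 1-Lipschitz. By symmetrization and contraction, the supremum over $\|u\|_1\le R$ of the absolute centered loss difference has conditional mean at most $CR\sqrt{\log p/n}$. It exceeds $\lambda R/4$ with probability at most $C/\log^2n$. Take a union bound over the $O(\log n)$ powers of two $R\in[1/n,6q]$. □

**Proof of Theorem 2.4.** In parts (i) and (iii) we work on the events of Lemmas 4.1 and 4.2, and use $\|\beta_0+u\|_1-\|\beta_0\|_1\ge\|u\|_1-2\sqrt q\|u\|$.

*Part (i).* The error $u$ of Procedure A satisfies
$$c\,\bar h(u)+\tfrac\lambda2\|u\|_1\le2\lambda\sqrt q\|u\|+\lambda/n .$$
If $\|u\|\ge1/n$, then $\|u\|_1\le6\sqrt q\|u\|$. Thus $\|u\|_n\ge c\|u\|$ by (9), and $\|Xu\|_\infty\le C\sqrt q\|u\|$. It follows that
$$c\min\{\|u\|^2,\|u\|/\sqrt q\}\le\bar h(u)\le C\lambda\sqrt q\|u\|.$$
Since $q\lambda\to0$, we obtain $\|u\|\le C\lambda\sqrt q$.

*Part (ii).* The classes $\mathcal I_\alpha$ decrease in $\alpha$, and $\gamma_I\to0$ as $\alpha\uparrow2$, so we may assume $\alpha<2$. We show by induction that, at each round of Procedure B, the vector $d=\beta_0-\beta$ is supported in $A$ and satisfies $\|d\|_\infty\le b$. This is true initially.

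Condition on the earlier batches, and let $\Psi(v)=E[L\sin\{(\epsilon+v)/L\}]$. The tail bound gives $E\min(\epsilon^2,L^2)\le CL^{2-\alpha}$. Hence $|\Psi'(0)-1|\le CL^{-\alpha}$, while $|\Psi''|\le1/L$. By independence, (D1) and Taylor's theorem,
$$|Ez_j-\beta_{0j}|=|E\{x_j\Psi(x^Td)\}-d_j|\le CL^{-\alpha}b+\frac{Mqb^2}{2L}=o(b).$$
Here we used $L=qb\log n$ and $qb\ge1$.

The score has second moment at most $C(L^{2-\alpha}+qb^2)$. By (13), $b>n^{\gamma-1/2}$ and $\gamma>\gamma_I$,
$$b^{-1}E\|z-Ez\|_\infty\le n^{o(1)}\sqrt{(q^{2-\alpha}b^{-\alpha}+q)/n}\le n^{-c}.$$
So $\|z-\beta_0\|_\infty\le b/4$, except with probability $O(n^{-c})$. On this event, thresholding keeps the support in $A$ and leaves an error of at most $b/2$ in each coordinate. A union bound over the $O(\log n)$ rounds proves the claim.

*Part (iii), Procedure C.* We show that it attains every exponent above $(1-c_1)/(2\alpha+1)$. Let $\varphi(r)=(|r|-L)_+^2/L$. This function is convex and vanishes on $[-L,L]$, so
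$$\varphi(\epsilon-v)-\varphi(\epsilon)\ge-\varphi'(\epsilon)v+I(|\epsilon|\le L)(|v|-2L)_+^2/L .$$
Write $\varphi'(\epsilon_i)=b_i+\xi_i$, where $b_i=E\{\varphi'(\epsilon_i)\mid x_i\}$. Since $\alpha>2$, we have $|b_i|\le CL^{-\alpha}$ and $E\xi_i^2\le C$. By (13), $\|n^{-1}\sum_i\xi_ix_i\|_\infty\le\lambda/4$ with high probability. By (12),
$$n^{-1}\sum_i|b_ix_i^Tu|\le\bar h(u)/(4M)+CL^{-2\alpha}.$$
Finally, $h(v)+(|v|-2L)_+^2/L\ge v^2/(4L)$. Comparing the objective at its minimizer $\beta_0+u$ with its value at $\beta_0$ gives
$$\frac{c}{nL}\sum_{i:|\epsilon_i|\le L}(x_i^Tu)^2+\frac\lambda4\|u\|_1\le2\lambda\sqrt q\|u\|+\frac\lambda n+CL^{-2\alpha}. \tag{14}$$

Since $P(|\epsilon_i|\le L\mid x_i)\ge1/2$, we may retain each index with $|\epsilon_i|\le L$ with probability $1/\{2P(|\epsilon_i|\le L\mid x_i)\}$. The retained indices are then distributed as if chosen by fair coins independent of $X$. With high probability there are at least $n/3$ of them, and (9) holds for this subsample.

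Suppose $\|u\|\ge L\lambda\sqrt q$. Because $L^{-2\alpha}=Lq/n$, the right side of (14) is at most $C\lambda\sqrt q\|u\|$. Hence $\|u\|_1\le C\sqrt q\|u\|$, and by (9) for the subsample the first term of (14) is at least $c\|u\|^2/L$. In all cases, therefore, $\|u\|\le CL\lambda\sqrt q$, as required.

*Part (iii), Procedure D.* We show that it attains every exponent above $(2c_1-1)/\alpha$. Let $O=\{i:|\epsilon_i|>L\}$. For $W\in\mathcal W$ we have $E\{I(|\epsilon|>L)x^TWx\}\le ML^{-\alpha}$. Apply (13) with $\xi_i=I(i\in O)$ and $U_i=x_ix_i^T$ to obtain
$$E\sup_{W\in\mathcal W}\frac1n\sum_{i\in O}x_i^TWx_i\le ML^{-\alpha}+Cq\sqrt{L^{-\alpha}\log p/n}\le\frac{C}{\log^2n}.$$
Thus, with high probability,
$$\sup_{W\in\mathcal W}\frac1n\sum_{i\in O}x_i^TWx_i\le\kappa^2. \tag{15}$$
The rest of the argument is deterministic.

Suppose that $d=\beta_0-\beta$ satisfies $\|d\|\le t$ at the start of a round, as it does initially. Put $v=Xd$, so that $r_i=\epsilon_i+v_i$. The vector $d$ is $2q$-sparse. Hence $\|v\|^2\le2nt^2$ and $dd^T/t^2\in\mathcal W$. By (15) and the stopping rule in Step 2, the final weights satisfy
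$$\sum_{i\in O}v_i^2\le\kappa^2nt^2,\qquad\sum_iw_iv_i^2\le2\kappa nt^2. \tag{16}$$

Each update in Step 2 lowers $w_ir_i^2$ by a common multiple of $w_ix_i^TWx_i$. The latter quantities sum to more than $\kappa n$, and those with $i\in O$ sum to at most $\kappa^2n$. If $i\notin O$ and $w_i^0=1$, then $|v_i|>L\ge|\epsilon_i|$, so $|r_i|\le2|v_i|$. Summing over the updates gives
$$\sum_{i\in O}\omega_ir_i^2\le2\kappa\sum_{i\notin O}\omega_ir_i^2\le16\kappa nt^2. \tag{17}$$

Let $e=\tilde Y-X\beta_0$, so that $e_i=\omega_ir_i-v_i$. Decompose $e=e'+e''$ by setting
$$(e_i',e_i'')=\begin{cases}(e_i,\ 0), & i\in O,\\ (-w_iv_i,\ \omega_i\epsilon_i), & i\notin O,\ w_i^0=1,\\ (0,\ -v_i), & i\notin O,\ w_i^0=0.\end{cases}$$
By (16) and (17), $\|e'\|^2\le C\kappa nt^2$. In all three cases, $|e_i''|\le\min(3L,|v_i|)$.

Put $u=\beta^+-\beta_0$ and $g=\kappa/L$. The vector $\beta_0$ is feasible in Step 3, so $\|u\|_1\le2\sqrt{2q}\,t\le3q$. Lemma 4.2 gives
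$$\frac{\bar h(u)}{2M}+g\|u\|_n^2\le C\lambda\sqrt q\,t+\frac{2g}n\,e^TXu .$$
The contribution of $e'$ to the last term is at most $\frac g2\|u\|_n^2+Cg\kappa t^2$. Since $2g|e_i''|\le6\kappa\to0$, inequality (12) bounds the contribution of $e''$ by $\bar h(u)/(2M)+Cg^2t^2$. Also $g\le\kappa$, and the condition for performing the round reads $\lambda\sqrt q\le g\kappa t$. We conclude that $\|u\|_n^2\le C\kappa t^2$.

By (9), $\|u\|\le t/4$. A best $q$-sparse approximation at most doubles the error, so the next round starts with $\|d\|\le t/2$. At termination the error is below
$$L\lambda\sqrt q\log n=n^{(2c_1-1)/\alpha+o(1)}\sqrt{q/n}.$$
Using whichever of Procedures C and D has the smaller exponent proves (iii). □

**Proof of Corollary 2.5.** For (i), choose $0<\gamma<(c_2-c_1)/2$. The estimators of Theorem 2.2 and Theorem 2.4(i) then have error $o(n^{-(1-c_2)/2})$ with high probability. Thresholding at half the lower bound on the signals recovers $A$.

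For (ii), the displayed inequality is equivalent to $c_2/2>\gamma_I$. If it holds, apply Theorem 2.4(ii) with $\gamma_I<\gamma<c_2/2$. If the reverse strict inequality holds, apply Theorem 2.3(i) with $\gamma=c_2/2$. An algorithm that recovered $S$ could output $\theta1_S$, contradicting (H1). □
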